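\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbf{C}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\discr}{discr}
\DeclareMathOperator{\ldcf}{ldcf}
\DeclareMathOperator{\cont}{cont}
\DeclareMathOperator{\basis}{basis}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Validity Proof for Fully Reduced Equational\\
Projection in CAD, in the Absence of Nullification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davenport, England and McCallum recently proved that Collins' fully reduced equational projection can be used for both of the first two projection steps of cylindrical algebraic decomposition (CAD), subject to conditions of codimension, non-singularity and coprimality. We give a short, self-contained proof of their theorem which needs none of these three conditions. We keep their remaining assumptions: the projection polynomials are order-invariant in the base cell, and neither constraint polynomial is nullified at a point of the cell over which it is lifted. The proof displaces a cell slightly into complex space, away from the zeros of the projection polynomials, and returns to it using the theorems of Montel and Hurwitz. No earlier lifting theorem is used. Under the corresponding assumptions, the argument applies to any number of projection steps. An example shows that the codimension condition cannot be removed from the auxiliary theorem through which it entered the original proof, contrary to a conjecture of those authors.
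\end{abstract}

\section{Introduction}

Much of the cost of quantifier elimination by cylindrical algebraic decomposition (CAD) \cite{Col75} comes from the growth of the projection sets. Collins \cite{Col98} proposed that, when the input formula implies an equation $f=0$, one should keep only the discriminants, leading coefficients and resultants which involve $f$, and that this reduction should be repeated at every step for which such an equation is available. McCallum \cite{McC99} justified it for the first step. His theorem assumes order-invariance but yields only sign-invariance, so it cannot be applied twice in succession.

Davenport, England and McCallum \cite[Theorem 5]{DEM26} have now justified two successive reduced steps. Their theorem applies over cells of codimension at most one, away from the singular points of the second constraint, and under certain coprimality conditions. It also assumes that the two constraint polynomials are not nullified. Its proof rests on three new theorems about the order of a function restricted to a hypersurface, and on the earlier lifting theory of McCallum and Brown.

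In this paper we give a simpler proof. We replace order-invariance by a weaker property, which we call \emph{detachability}: locally, the cell can be moved off the complex zero set of a polynomial by arbitrarily small holomorphic displacements. This property lies between order-invariance and sign-invariance. In the absence of nullification, it passes from a cell to the sections of the constraint above that cell, even when the fully reduced projection is used. One lifting theorem, applied twice, then gives the result. The codimension, non-singularity and coprimality conditions are never needed, and the lifting theorem can be applied as often as we wish, provided that no nullification occurs.

\subsection{Notation}

The following conventions are in force throughout.
\begin{description}
\item[Submanifolds.] These are embedded and real analytic. A polynomial is \emph{order-invariant} (\emph{sign-invariant}) in a set if its order of vanishing (its sign) is the same at all points of the set.

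\item[Nullification.] Let $f\in\R[x,y]$, where $x=(x_1,\ldots,x_m)$ and $y$ is the main variable. We say $f$ is \emph{nullified}, or vanishes identically, at $p\in\R^m$ if $f(p,y)$ is the zero polynomial.

\item[Delineability.] We say $f$ is \emph{analytic delineable} on a connected submanifold $S\subseteq\R^m$ if there are analytic functions $\theta_1<\cdots<\theta_q$ on $S$, with $q\ge0$, such that for all $p\in S$ the real roots of $f(p,y)$ are exactly the $\theta_i(p)$, with multiplicities independent of $p$. The graphs of the $\theta_i$ are the \emph{sections} of $f$ over $S$. The components of their complement in $S\times\R$ are the \emph{sectors}. Sections and sectors are again connected submanifolds.

\item[$\ldcf$, $\discr$, $\res$.] These are taken with respect to the main variable. A linear polynomial has discriminant $1$. If $g$ does not involve $y$, then $\res(f,g)=g^{k}$, where $k=\deg_y f$.
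\end{description}

\subsection{An example}

\begin{example}\label{ex:main}
In five variables, take the constraints $e=0$ and $f=0$, where
\[
e=x_4^2-x_3,\qquad f=x_5^2-h,\qquad h=x_4^3+x_1x_2^2 .
\]
Apart from constant factors, the first reduced projection gives $e$ and $h$, and the second gives $x_3$ and $x_1^2x_2^4-x_3^3$. The last two polynomials are order-invariant in the $x_1$-axis $S\subset\R^3$, with orders $1$ and $3$. The only section $\sigma$ of $e$ over $S$ is the $x_1$-axis in $\R^4$.

The discriminant $4h$ of $f$ has order $3$ at the origin and order $2$ elsewhere in $\sigma$, so order-invariance has been lost. However, any non-zero translation in the $x_4$-direction moves the whole of $\sigma$ off both $e=0$ and $h=0$. It is a property of this kind that survives lifting.
\end{example}

\subsection{Outline of the paper}

Section 2 recalls the projection sets, the theorem of \cite{DEM26}, and the textbook facts we need. Section 3 reviews the earlier arguments, gives the new proof, and extends it to further projection steps. Section 4 discusses examples, and Section 5 concludes.

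\section{Background material}

\subsection{Fully reduced equational projection}\label{sec:proj}

Let $A$ be a finite set of non-zero integral polynomials, with a designated main variable. We write $\cont(A)$ for the set of contents of its elements; a polynomial not involving the main variable is its own content. We write $\basis(A)$ for the set of irreducible factors of its elements which involve the main variable, taken up to sign. For $F\subseteq B=\basis(A)$, the \emph{fully reduced projection} is
\[
P_F(A)=\cont(A)\cup\{\ldcf(b),\ \discr(b)\mid b\in F\}
\cup\{\res(b,b')\mid b\in F,\ b'\in B,\ b'\ne b\}.
\]
Its elements are non-zero. It is the set used in \cite{DEM26} when the constraint polynomial is the product of the elements of $F$. For $F=B$ it is the Brown--McCallum projection \cite{Bro01}.

For two projection steps we fix the following data. Let $n\ge3$, $A\subset\Z[x_1,\ldots,x_n]$ and $B=\basis(A)$. Choose a non-empty $F\subseteq B$, with product $f$, and put $J_{n-1}=P_F(A)$. Choose a non-empty $E\subseteq\basis(J_{n-1})$, with product $e$ and main variable $x_{n-1}$, and put $J_{n-2}=P_E(J_{n-1})$. In applications, the input formula implies $f=0$ and $e=0$. The result to be reproved is as follows.

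\begin{theorem}[Theorem 5 in \cite{DEM26}]\label{thm:DEM}
Suppose that $\ldcf(f)$ is coprime to $e$, and that $\discr(f)$ is either coprime to $e$ or a product of elements of $E$. Let $S\subseteq\R^{n-2}$ be a connected submanifold of codimension at most $1$. Suppose that every element of $J_{n-2}$ is order-invariant in $S$, and that $e$ is nullified at no point of $S$.

Then $e$ is analytic delineable on $S$. If a section $\sigma$ of $e$ over $S$ contains no singular point of $e=0$ and no point at which $f$ is nullified, then $f$ is analytic delineable on $\sigma$. Further, if $g\in B\setminus F$ and $\res(f,g)$ is either coprime to $e$ or a product of elements of $E$, then $g$ is sign-invariant in every section of $f$ over such a $\sigma$.
\end{theorem}

Connectedness is tacit in \cite{DEM26}, where $S$ stands for a cell. Even the first conclusion fails without it, as $e=x_2^2-x_1$ and $S=\R\setminus\{0\}$ show.

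\subsection{Facts from complex analysis}

Let $U\subseteq\C^s$ be an open ball centred at $0$, and put $U_\R=U\cap\R^s$. (For $s=0$, both are a point.) A holomorphic function on $U$ which vanishes on $U_\R$ is zero, since all its Taylor coefficients at $0$ vanish. We also use three standard facts; see \cite{Ahl79} and \cite[Section 2.2]{Hor90}.
\begin{description}
\item[Montel's theorem.] A uniformly bounded sequence of holomorphic functions on $U$ has a subsequence converging uniformly on compact sets to a holomorphic function.

\item[Hurwitz's theorem.] If nowhere vanishing holomorphic functions on $U$ converge uniformly on compact sets, then the limit vanishes either nowhere or everywhere. (This follows from the one-variable case by restriction to the complex lines through a zero of the limit.)

\item[Simple roots.] If a polynomial of degree $k$ has holomorphic coefficients on $U$, and its leading coefficient and discriminant vanish nowhere, then its roots are given by $k$ holomorphic functions on $U$, distinct at every point. (By the implicit function theorem the roots form a covering of $U$, and $U$ is simply connected.)
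\end{description}

\section{Validating the fully reduced projection}

\subsection{Review of existing work}

The standard theory starts from McCallum's lifting theorem \cite{McC98}, which derives delineability from order-invariance of the discriminant and draws on work of Zariski \cite{Zar75}. Brown \cite{Bro01} showed that, in the absence of nullification, the leading coefficient is the only coefficient needed. Repeated use of constraints was justified in \cite{McC01,EBD20} for a larger projection set, which retains the discriminants of the non-constraint polynomials. Constraints in the setting of Lazard's method are treated in \cite{DNSU23}.

The proof in \cite{DEM26} is the only proof of Theorem \ref{thm:DEM} known to us. It shows that $\discr(f)$ and $\res(f,g)$, when coprime to $e$, have constant order along $\sigma$ after restriction to the hypersurface $e=0$. This step uses Hensel's lemma, Weierstrass preparation and intersection multiplicities of plane curves. Analytic versions of the theorems of McCallum and Brown are then applied inside that hypersurface.

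The closest recent work is that of Michel, Brown and Mathonet \cite{MBM26}, who develop restricted order in general. They require the discriminant to have constant finite order along the cell within some locally chosen real ``supporting submanifold'', and they construct such submanifolds from a condition called compatibility. Their delineability results come from applying the classical order-based theorems in local coordinates. Our approach shares with theirs the idea of replacing order-invariance by the existence of a local auxiliary object. Ours is a sequence of complex displacements, which need not fit together into a submanifold, and we prove delineability from it directly. We have not investigated whether our theorems can also be derived in their framework.

Three devices used below have precedents. Writing a function as $t^\mu$ times a unit along a family of test curves is as in \cite[Lemma 4.4 and Section 5]{MPP19}. Shifting and inverting the main variable to control roots near infinity is as in \cite{Bro01}. Using normal families and Hurwitz's theorem to keep limits of disjoint holomorphic graphs disjoint or equal is familiar from the $\lambda$-lemma of holomorphic dynamics \cite{MSS83}.

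\subsection{A lifting theorem for detachable submanifolds}

Let $S\subseteq\R^m$ be a submanifold of dimension $s$. By a \emph{chart} of $S$ at $p$ we mean a holomorphic map $\gamma:U\to\C^m$, defined on a ball $U\subseteq\C^s$ centred at $0$, such that $\gamma(0)=p$ and $\gamma$ maps $U_\R$ diffeomorphically onto an open subset of $S$. Charts exist, since the power series of a real analytic parametrization converge for small complex arguments. A chart remains a chart when $U$ is shrunk.

\begin{definition}\label{def:detach}
We say that $S$ is \emph{detachable} from $h\in\R[x_1,\ldots,x_m]$ if for every $p\in S$ there are a chart $\gamma:U\to\C^m$ of $S$ at $p$ and holomorphic maps $\gamma_\nu:U\to\C^m$, $\nu=1,2,\ldots$, such that
\[
\gamma_\nu\to\gamma\ \text{uniformly on }U,\qquad
h\circ\gamma_\nu\ \text{vanishes nowhere in }U .
\]
We say that $S$ is detachable from a finite set of polynomials if it is detachable from their product.
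\end{definition}

If $S$ is detachable from $h$, then it is detachable from every divisor of a power of $h$, by means of the same maps. The next result relates the definition to the usual invariance properties.

\begin{proposition}\label{prop:between}
Let $S\subseteq\R^m$ be a connected submanifold, and let $h$ be a non-zero real polynomial.
\begin{enumerate}
\item[(a)] If $h$ is order-invariant in $S$, then $S$ is detachable from $h$.
\item[(b)] If $S$ is detachable from $h$, then $h$ is sign-invariant in $S$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $\mu$ be the order of $h$ in $S$, and let $\gamma$ be a chart at $p$. The partial derivatives of $h$ of order less than $\mu$ vanish on $\gamma(U_\R)$, hence on $\gamma(U)$. Choose $v\in\R^m$ at which the degree $\mu$ part of the Taylor expansion of $h$ about $p$ is non-zero. By Taylor's formula,
\[
h(\gamma(u)+tv)=t^\mu H(u,t),
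\]
where $H$ is holomorphic and $H(0,0)\neq0$. Shrink $U$ and choose $\delta>0$ so that $H(u,t)\ne0$ for $u\in U$ and $|t|\le\delta$. Then take $\gamma_\nu=\gamma+(\delta/\nu)v$.

(b) In the notation of Definition \ref{def:detach}, $h\circ\gamma$ vanishes either nowhere or everywhere, by Hurwitz's theorem. So the sign of $h$ is locally constant on $S$, hence constant.
\end{proof}

We come to the lifting theorem. Its hypothesis and its conclusion involve the same property, which is what allows it to be iterated.

\begin{theorem}\label{thm:lift}
Let $f,g\in\R[x,y]$, where $x=(x_1,\ldots,x_m)$ and $f$ has degree $k\ge1$ in $y$. Put $a=\ldcf(f)$, $d=\discr(f)$ and $r=\res(f,g)$. Let $S\subseteq\R^m$ be a connected submanifold which is detachable from $adr$, and suppose that $f$ is nullified at no point of $S$.

Then $f$ is analytic delineable on $S$, and every section of $f$ over $S$ is detachable from $fg$.
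\end{theorem}

\begin{proof}
Fix $p\in S$, and take $\gamma$ and $\gamma_\nu$ as in Definition \ref{def:detach} for the polynomial $adr$. Choose $c\in\R$ with $f(p,c)\ne0$. Choose $\rho>0$ so that $f(x,y)\ne0$ for all complex $x,y$ with $|x-p|<\rho$ and $|y-c|<\rho$. After shrinking $U$ and discarding finitely many $\gamma_\nu$, we may assume that $\gamma$ and all the $\gamma_\nu$ take values in the ball $|x-p|<\rho$.

\medskip\noindent
\emph{Step 1: the complex roots.}
Since $ad$ has no zero on $\gamma_\nu(U)$, the roots of $f(\gamma_\nu(u),y)$ are given by holomorphic functions $\xi_{\nu,1},\ldots,\xi_{\nu,k}$ on $U$, distinct at every point. They stay at distance at least $\rho$ from $c$. So the functions $w_{\nu,i}=1/(\xi_{\nu,i}-c)$ are holomorphic and bounded by $1/\rho$, and
\[
f(\gamma_\nu(u),y)=f(\gamma_\nu(u),c)\prod_{i=1}^k\bigl(1-w_{\nu,i}(u)(y-c)\bigr).
\]
By Montel's theorem we may pass to a subsequence for which each $w_{\nu,i}$ converges, uniformly on compact sets, to a holomorphic function $w_i$. In the limit,
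\begin{equation}\label{eq:limit}
f(\gamma(u),y)=f(\gamma(u),c)\prod_{i=1}^k\bigl(1-w_i(u)(y-c)\bigr),
\qquad f(\gamma(u),c)\neq0 .
\end{equation}
The functions $w_{\nu,i}$, and $w_{\nu,i}-w_{\nu,j}$ for $i\ne j$, have no zeros. By Hurwitz's theorem, each $w_i$ and each $w_i-w_j$ vanishes either nowhere or everywhere.

Let $I$ be the set of $i$ for which $w_i$ vanishes nowhere, and put $\xi_i=c+1/w_i$ for $i\in I$. By (\ref{eq:limit}), the $\xi_i(u)$ are the roots of $f(\gamma(u),y)$, listed with multiplicity. \emph{Any two of the $\xi_i$ are either identical or nowhere equal.} Also $\xi_{\nu,i}\to\xi_i$ uniformly on compact sets, for $i\in I$.

\medskip\noindent
\emph{Step 2: the real roots.}
For $u\in U_\R$ the polynomial $f(\gamma(u),y)$ is real. So, for each $i\in I$, the finitely many closed sets
\[
\{u\in U_\R\mid \overline{\xi_i(u)}=\xi_j(u)\},\qquad j\in I,
\]
cover $U_\R$. By Step 1, any two of them are equal or disjoint. Since $U_\R$ is connected, each is empty or all of $U_\R$. Taking $j=i$, we see that $\xi_i$ is real either everywhere or nowhere on $U_\R$.

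Thus, near $p$ in $S$, the distinct real roots of $f$ are given by analytic functions which never meet and have constant multiplicities. As $p$ was arbitrary and $S$ is connected, the number of distinct real roots is constant on $S$, and the $l$th smallest root is analytic on $S$ and of constant multiplicity, for each $l$. So $f$ is analytic delineable on $S$.

\medskip\noindent
\emph{Step 3: detaching a section.}
Let $\sigma$ be a section of $f$ over $S$. By Step 2 there is an $i\in I$ for which $(\gamma,\xi_i)$ is a chart of $\sigma$ at its point above $p$. Write
\[
(fg)(\gamma_\nu(u),y)=\bigl(y-\xi_{\nu,i}(u)\bigr)\,G_\nu(u,y),
\]
where
\[
G_\nu(u,y)=a(\gamma_\nu(u))\,g(\gamma_\nu(u),y)\prod_{j\ne i}\bigl(y-\xi_{\nu,j}(u)\bigr).
\]
Then $G_\nu(u,\xi_{\nu,i}(u))\ne0$ for all $u\in U$. Indeed, $a(\gamma_\nu(u))\neq0$, the $\xi_{\nu,j}(u)$ are distinct, and $f$ and $g$ have no common root above $\gamma_\nu(u)$ because $r(\gamma_\nu(u))\neq0$.

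Let $U'$ be a smaller ball centred at $0$. Its closure is a compact subset of $U$, so for each $\nu$ there is an $\varepsilon_\nu$ with $0<\varepsilon_\nu<1/\nu$ such that
\[
G_\nu(u,\xi_{\nu,i}(u)+\varepsilon_\nu)\ne0\qquad\text{for all }u\in U'.
\]
The holomorphic maps $(\gamma_\nu,\ \xi_{\nu,i}+\varepsilon_\nu)$ therefore send $U'$ into the complement of $fg=0$. They converge to $(\gamma,\xi_i)$ uniformly on $U'$. As $p$ was arbitrary, $\sigma$ is detachable from $fg$.
\end{proof}

\subsection{Reducing the first two projection steps}

We first restate Theorem \ref{thm:lift} in terms of projection sets.

\begin{proposition}\label{prop:step}
Let $A\subset\Z[x,y]$ be a finite set of non-zero polynomials, and let $f$ be the product of the elements of a non-empty subset $F$ of $B=\basis(A)$. Let $S$ be a connected submanifold which is detachable from $P_F(A)$, and suppose that $f$ is nullified at no point of $S$.

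Then $f$ is analytic delineable on $S$, and every section of $f$ over $S$ is detachable from $A\cup B$.
\end{proposition}

\begin{proof}
Let $g$ be the product of the elements of $\cont(A)$ and of $B\setminus F$. Leading coefficients and resultants are multiplicative, and $\discr(bb')=\discr(b)\discr(b')\res(b,b')^2$. Hence $\ldcf(f)\discr(f)\res(f,g)$ is, up to sign, a product of powers of elements of $P_F(A)$, and $S$ is detachable from it. By Theorem \ref{thm:lift}, $f$ is analytic delineable on $S$ and its sections are detachable from $fg$. The product of the elements of $A\cup B$ divides a power of $fg$.
\end{proof}

The next theorem uses the data $A,B,f,e,J_{n-1},J_{n-2}$ fixed in Section \ref{sec:proj}. It contains Theorem \ref{thm:DEM}.

\begin{theorem}\label{thm:main}
Let $S\subseteq\R^{n-2}$ be a connected submanifold, of any codimension. Suppose that every element of $J_{n-2}$ is order-invariant in $S$, and that $e$ is nullified at no point of $S$.

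Then $e$ is analytic delineable on $S$. If a section $\sigma$ of $e$ over $S$ contains no point at which $f$ is nullified, then $f$ is analytic delineable on $\sigma$, and every element of $A\cup B$ is sign-invariant in every section of $f$ over $\sigma$.
\end{theorem}

\begin{proof}
Orders add under multiplication, so the product of the elements of $J_{n-2}$ is order-invariant in $S$. By Proposition \ref{prop:between}(a), $S$ is detachable from $J_{n-2}=P_E(J_{n-1})$. By Proposition \ref{prop:step}, $e$ is analytic delineable on $S$, and $\sigma$ is detachable from $J_{n-1}=P_F(A)$. By Proposition \ref{prop:step} again, $f$ is analytic delineable on $\sigma$, and its sections are detachable from $A\cup B$. Proposition \ref{prop:between}(b) gives the sign-invariance.
\end{proof}

Two remarks explain why the extra conditions of Theorem \ref{thm:DEM} have disappeared. First, the roots of $e$ are followed only over the displaced copies of $S$, where they are simple. So singular points of $e=0$ are never met, and the codimension of $S$ plays no part. Second, the shift by $\varepsilon_\nu$ takes us off $e=0$ while keeping the other polynomials non-zero. So it does not matter which factors $e$ shares with $\ldcf(f)$, $\discr(f)$ or $\res(f,g)$.

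\subsection{Reducing further projection steps}

The proof of Theorem \ref{thm:DEM} is complete, but the same argument goes further. Let $1\le l<n$ and $J_n=A$. For $j=n,\ldots,l+1$, choose $F_j\subseteq B_j=\basis(J_j)$, let $e_j$ be the product of the elements of $F_j$, and put $J_{j-1}=P_{F_j}(J_j)$. At a level with no constraint one takes $F_j=B_j$.

Let $S_l\subseteq\R^l$ be a connected submanifold. We call it the \emph{retained cell} of level $l$. If $S$ is a retained cell of level $j-1$ on which $e_j$ is nowhere nullified and is analytic delineable, then the retained cells of level $j$ over $S$ are the sections of $e_j$, together with the sectors if $F_j=B_j$.

\begin{theorem}\label{thm:all}
Suppose that every element of $J_l$ is order-invariant in $S_l$, and let $l<j\le n$.

Then $e_j$ is analytic delineable on every retained cell of level $j-1$ at no point of which it is nullified, and every element of $J_j$ is sign-invariant in every retained cell of level $j$.
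\end{theorem}

\begin{proof}
We show by induction that every retained cell of level $j$ is detachable from $J_j$, obtaining the delineability on the way. The sign-invariance then follows from Proposition \ref{prop:between}(b). For $j=l$ the claim is Proposition \ref{prop:between}(a).

Let $S$ be a retained cell of level $j-1$, detachable from $J_{j-1}$, at no point of which $e_j$ is nullified. Proposition \ref{prop:step} gives the delineability of $e_j$ and the claim for its sections. (If $F_j$ is empty, then $e_j=1$ and there are no sections.)

Now let $F_j=B_j$, and let $(p,b)$ lie in a sector. Take $\gamma$ and $\gamma_\nu$ at $p$ as in Definition \ref{def:detach} for $J_{j-1}$. On a small ball, $(u,t)\mapsto(\gamma(u),b+t)$ is a chart of the sector, and it is the uniform limit of the maps $(u,t)\mapsto(\gamma_\nu(u),b+t)$. These maps avoid the zeros of $\cont(J_j)\subseteq J_{j-1}$. If the ball is small enough and $\nu$ is large, they also avoid the zeros of $e_j$, because $e_j(p,b)\ne0$. Since $F_j=B_j$, they avoid the zeros of every element of $J_j$.
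\end{proof}

To apply this, let $\phi$ be a quantifier-free formula whose polynomials lie in $A$. Suppose that $\phi$ implies $e_j=0$ whenever $F_j\neq B_j$, and that no $e_j$ is nullified at a point of a retained cell of level $j-1$. Then $S_l\times\R^{n-l}$ is partitioned into the retained cells of level $n$ and the cylinders over the sectors which were not retained. The truth value of $\phi$ is constant in each of the former, and $\phi$ is false in the latter. Under these assumptions, then, the fully reduced projection is valid at every step.

\section{Discussion of examples}

\subsection{Restricted order is not inherited}

The codimension condition enters \cite{DEM26} through Theorem 3 of that paper, which in our letters reads as follows. Let $e$ and $h$ involve the main variable. Let $e$ be analytic delineable on a connected submanifold $S$ of codimension at most $1$, in which $\res(e,h)\neq0$ is order-invariant. Then the restriction of $h$ to the hypersurface $e=0$ has constant order along each section of $e$ over $S$ which contains no singular point of that hypersurface. Remark 7 of \cite{DEM26} conjectures that the codimension hypothesis is unnecessary.

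Example \ref{ex:main} disproves this conjecture. There $S$ has codimension $2$ in $\R^3$, and $\res(e,h)=x_1^2x_2^4-x_3^3$ has order $3$ throughout $S$. Over $S$ we have $e=x_4^2$, so $e$ is analytic delineable with the single section $\sigma$. The hypersurface $e=0$ is the graph $x_3=x_4^2$, which is non-singular and has coordinates $(x_1,x_2,x_4)$. In these coordinates the restriction of $h$ is $x_4^3+x_1x_2^2$. Its order at $(x_1,0,0)$ is $2$ when $x_1\ne0$ and $3$ when $x_1=0$.

Theorem \ref{thm:main} nevertheless applies to this example. So it could not have been obtained by removing the codimension hypothesis from that auxiliary theorem. The example also shows that detachability is strictly weaker than order-invariance.

\subsection{Nullification must be excluded}

\begin{example}
Let $n=3$, $e=x_2$, $f=x_2x_3+x_1$ and $A=\{e,f\}$. Then $J_2=\{1,x_2\}$ and $J_1$ consists of constants, so we may take $S=\R$. The section $\sigma$ of $e$ is the $x_1$-axis, over which $f=x_1$. Thus $f$ is nullified at the origin, and it is not delineable on $\sigma$. The hypothesis on $f$ in Theorem \ref{thm:main} therefore cannot be dropped.
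\end{example}

\section{Conclusion and further work}

Theorem \ref{thm:main} contains Theorem 5 of \cite{DEM26}, without its codimension, non-singularity and coprimality conditions. Its proof consists of two applications of Theorem \ref{thm:lift}, which uses only elementary complex analysis. Theorem \ref{thm:all} extends the result to any number of projection steps.

These results assume that the polynomial being lifted is nullified at no point of the cell below it. An algorithm based on them must still detect nullification and handle it separately, as in \cite{Bro01,DNSU23}. It would be interesting to know whether the displaced cells can also be used to lift over cells on which a constraint is nullified.

\end{document}
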